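# How Many Sufficient Statistics Does the Disjoint Support Problem Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

LinCDE models a conditional density by an exponential family whose $k$ sufficient statistics are shared across covariate values. Its authors observed that the fit deteriorates when the conditional densities are far apart, and called this the disjoint support problem. We determine how much of the problem a better choice of statistics can remove. For univariate noise with a bounded, symmetric, unimodal density and a finite logarithmic moment, the Kullback–Leibler approximation error can be kept bounded over all locations if and only if the noise has a finite moment of order $2/k$. For Cauchy noise and a location range of length $L$, the least error with one, two and three statistics is $\frac12\log L$, $\log\log L$ and $0$, each up to an additive constant. Splines of fixed degree need order $L$ knots to keep the error bounded, even after a monotone response transformation. The moment criterion extends to spherically symmetric noise in $\mathbb R^p$ when $k\ge p$, with order $2p/k$. For the translates of a univariate Student density with $\alpha$ degrees of freedom, the least worst-case error has order $k^{-(1+\alpha)}$ once $k>2/\alpha$.

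## 1 Introduction

Exponential families are a convenient way to model a response given covariates. The analyst fixes a few functions of the response, and a regression method supplies their coefficients. LinCDE (Gao and Hastie, 2022) takes splines as the functions and boosted trees as the regression method. When the response lies in a fixed interval and the log-density is bounded with $s$ derivatives, Gao and Hastie prove that $k$ splines give approximation error $O(k^{-2s})$.

Two common situations fall outside this guarantee: the response may have heavy tails, and its location may vary over a long range. Gao and Hastie discuss both. They report that a long range calls for many sufficient statistics, and they recommend transforming and centering the response. This leaves open whether the difficulty belongs to splines or to every exponential family.

In this paper, we answer the question for symmetric unimodal location models. The necessary number of statistics is governed by a fractional moment of the noise. For Cauchy noise, no two statistics keep the error bounded as the range grows, whereas the three coordinates of a space-filling curve do. Splines of fixed degree need a number of knots proportional to the range. Our lower bounds allow any carrying density and any coefficient function, so they hold however the trees are grown.

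Section 2 sets up the problem and reviews earlier work. The results then come in three steps:

- Section 3 treats arbitrary statistics and derives the moment criterion.
- Section 4 treats splines with free knots and a free response transformation.
- Section 5 lets $k$ grow and compares the rates with and without centering under Student tails.

Section 6 lists open questions. The proofs are in the appendix.

## 2 Background

### 2.1 Problem Formulation

A model with $k\ge1$ statistics consists of a positive carrying density $\kappa$ on $\mathbb R^p$ and a Borel map $z:\mathbb R^p\to\mathbb R^k$. Its members are the densities
$$g_\beta(y)=\kappa(y)\,e^{z(y)^\top\beta-\psi(\beta)},$$
for those $\beta$ whose normalizer $\psi(\beta)$ is finite. The data follow the location model
$$Y=X+W,\qquad X\sim\mathrm{Unif}([0,L]^p),\qquad W\sim f,$$
where $L\ge1$ and $W$ is independent of $X$.

**Assumption A.** The density $f(w)$ is a bounded, nonincreasing function of $\|w\|$, and $\mathbb E\log(1+\|W\|)<\infty$.

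Under this assumption the differential entropy $h(f)$ is finite. The main examples are the Student densities $t_\alpha(w)\propto(1+\|w\|^2)^{-(p+\alpha)/2}$, $\alpha>0$. The Cauchy density is $t_1$.

Write $D$ for Kullback–Leibler divergence. The least approximation error is
$$E_k(L)=\inf_{\kappa,\,z,\,\beta(\cdot)}\mathbb E\,D\big(f(\cdot-X)\,\|\,g_{\beta(X)}\big),$$
where $\beta(\cdot)$ is any measurable function. All three choices may depend on $f$ and $L$. For a class $\mathcal P$ of densities, we also use the worst-case error
$$D_k(\mathcal P)=\inf_{\kappa,z}\ \sup_{f\in\mathcal P}\ \inf_\beta D(f\,\|\,g_\beta),$$
and we write $\mathcal T\mathcal P$ for the class of all translates of members of $\mathcal P$. Our bounds involve two truncated moments,
$$M_q(L)=\mathbb E\big[\|W\|^q;\ \|W\|\le L\big],\qquad \overline M_q(L)=\mathbb E\min(\|W\|,L)^q .$$
Positive constants $c,C$ may change from line to line.

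### 2.2 Literature

Dynkin (1951) and Ferguson (1962) characterize the location families that are exactly exponential families. With one statistic, these are essentially the normal and log-gamma families. We ask instead when a location family lies within bounded divergence of an exponential family. For $p=k=1$, finite variance suffices by the familiar Gaussian approximation. To our knowledge, the converse and the criterion for larger $k$ are new.

A second line of work gives approximation rates. Barron and Sheu (1991) obtain $k^{-2s}$ for log-densities in a Sobolev ball on a compact interval, and Gao and Hastie (2022, Appendix E) extend this to conditional densities. These are the closest results to ours. Rauh (2013) optimizes over all exponential families of a given dimension, with every distribution on a finite set as a target.

In language modeling, the same rank restriction is called the softmax bottleneck (Yang et al., 2018). Ganea et al. (2019) bound the squared error of the log-probabilities by the Eckart–Young theorem, which we also use for Section 5. Zucchet et al. (2026) relate the required dimension to the support size of the targets. Both works concern finite sample spaces.

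Our main lower bound borrows an idea from entropic optimal transport. Carlier et al. (2023) and Eckstein and Nutz (2024) show that regularizing a quadratic cost in $\mathbb R^k$ changes its value by at most $\frac k2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, under support or moment conditions. Eckstein and Nutz quantize the transport plan using Minty's trick of adding its two coordinates, and we quantize the same sum. Our statistics come with no moment bounds, so we must extract such bounds from the loss at every scale of the noise. Our constructions use embeddings of Stong (1998) and Assouad (1983).

## 3 Arbitrary Sufficient Statistics

We first place no restriction on the statistics.

**Proposition 1.** *Suppose Assumption A holds and $k\ge p$. Put $q=2p/k$. There is a constant $C$, depending only on $f$ and $k$, such that for all $L\ge1$,*
$$\frac k2\log\big(1+M_q(L)\big)-C\ \le\ E_k(L)\ \le\ \frac k2\log\big(1+\overline M_q(L)\big)+C .$$

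**Corollary 2 (Moment criterion).** *Under the same conditions, the following are equivalent:*

1. $\sup_L E_k(L)<\infty$;
2. $D_k(\mathcal T\{f\})<\infty$;
3. $\mathbb E\|W\|^{2p/k}<\infty$.

For Student noise the two truncated moments have the same order. Hence, for $k\ge p$ and $L\to\infty$,
$$E_k(L)=O(1)+\begin{cases}(p-k\alpha/2)\log L,& k\alpha<2p,\\[2pt] (k/2)\log\log L,& k\alpha=2p,\\[2pt] 0,& k\alpha>2p.\end{cases}$$
In particular, the least number of statistics giving bounded error for $p$-variate Cauchy noise is $2p+1$.

The upper bound folds the response space into $\mathbb R^k$. It uses a map $\Phi$ that sends distinct unit cubes to distinct lattice points and shrinks a distance $t\ge1$ to $O(t^{p/k})$. The densities proportional to
$$\exp\big(-\|\Phi(y)-\Phi(x)\|^2/\sigma^2\big)$$
form an exponential family with statistic $\Phi(y)$. An outlier of size $t$ then costs $O(t^{2p/k})$ in log-likelihood, in place of the Gaussian cost $t^2$. The coefficient function is constant on unit cubes, so a tree can represent it.

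The harder half is that no other model does better. Write $\ell(x,y)=-\log g_{\beta(x)}(y)$ and $\ell_+=\max(\ell,0)$. The cost of exchanging the responses of two observations is
$$\Gamma(x,y;x',y')=\ell(x,y')+\ell(x',y)-\ell(x,y)-\ell(x',y')=(\beta(x)-\beta(x'))^\top(z(y)-z(y')).$$
The carrying density and the normalizer cancel. If responses can be exchanged cheaply within large groups, the model cannot be concentrated. The next claim makes this precise, with $H$ denoting Shannon entropy.

**Claim 3.** *Let $(X,Y,N)$ be any random triple such that $N$ is discrete and $Y$ has a density bounded by $\nu$. Given $N$, let $(X',Y')$ be an independent copy of $(X,Y)$. If $\Gamma(X,Y;X',Y')\le\eta$ almost surely, then*
$$\mathbb E\,\ell_+(X,Y)\ \ge\ -\log\nu-H(N)-\eta/2 .$$

On a block where the average loss is $A$, we construct such groups with entropy at most $\frac k2\log(1+A)+C$. A model that fits typical observations must therefore have loss of order at least $t^{2p/k}$ on blocks of side $t$. Averaging over the scale of the noise gives the moment.

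The symmetry in Assumption A cannot simply be dropped. The Gumbel densities $\exp\{-(y-x)-e^{-(y-x)}\}$ use one statistic. They have bounded error for any nonnegative noise with finite mean and entropy, even when its variance is infinite.

## 4 Splines and Response Transformations

We now take $p=1$ and turn to the statistics that LinCDE uses. A *spline model of degree $d$ with $K$ knots* has $K$ points that cut the line into intervals. On each interval, every statistic is a polynomial of degree at most $d$ in $\Lambda(y)$, where $\Lambda$ is a strictly increasing transformation. No continuity is required at the knots, so our lower bound also covers smooth splines. The Jacobian of a response transformation is absorbed in $\kappa$.

Let $E^{\rm spl}_K(L)$ be the least error over all such models, including the choice of knots, $\Lambda$, $\kappa$ and $\beta(\cdot)$.

**Proposition 4.** *Suppose Assumption A holds, $p=1$ and $d\ge2$. There is a constant $C$, depending only on $f$ and $d$, such that for $2\le K\le L$,*
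$$\frac12\log\big(1+M_2(L/K)\big)-C\ \le\ E^{\rm spl}_K(L)\ \le\ \frac12\log\big(1+\overline M_2(L/K)\big)+C .$$

Adding knots shortens the effective range from $L$ to $L/K$, but the relevant moment remains the variance. If the variance is infinite, bounded error requires $K\ge cL$. The table summarizes the univariate Cauchy case.

| Statistics | Least error, up to $O(1)$ |
|---|---|
| Splines with $K$ knots, $2\le K\le L$ | $\frac12\log(L/K)$ |
| One arbitrary statistic | $\frac12\log L$ |
| Two arbitrary statistics | $\log\log L$ |
| Three arbitrary statistics | $0$ |

## 5 Rates With and Without Centering

A bounded error need not be small, so we next let $k$ grow. Take $p=1$, and fix $\alpha>0$, $B>0$ and an integer $s\ge1$. Let $\mathcal H$ consist of the densities $f\propto t_\alpha e^u$, where $u$ belongs to the Sobolev space $W_2^s(\mathbb R)$, vanishes outside $[0,1]$, and satisfies $\|u^{(s)}\|_2\le B$. These densities have Student tails and need not be symmetric or unimodal. With perfect centering the model must approximate $\mathcal H$. Without centering it must approximate $\mathcal T\mathcal H$.

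**Proposition 5.** *With constants depending only on $\alpha,s,B$:*

1. $D_k(\mathcal H)\asymp k^{-2s}$.
2. $D_k(\mathcal T\{t_\alpha\})=\infty$ *for $k\le2/\alpha$, and* $D_k(\mathcal T\{t_\alpha\})\asymp k^{-(1+\alpha)}$ *for $k>2/\alpha$.*
3. *If $2s\ne1+\alpha$, then* $D_k(\mathcal T\mathcal H)\asymp k^{-\min(2s,\,1+\alpha)}$ *for $k>2/\alpha$.*

Part 1 is a benchmark. Its upper bound is the rate of Barron and Sheu, and its lower bound is the analogue of the classical widths of Sobolev balls.

Part 2 shows that the tails limit the rate even for one known analytic shape. The Cauchy location family has rate exactly $k^{-2}$.

Part 3 identifies when centering improves the rate. If $\alpha>2s-1$, a single basis attains the centered rate at every location on the line. If $\alpha<2s-1$, no basis does. The optimal basis represents each scale of the log-density by periodic functions, with a different period for each scale.

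## 6 Discussion

The disjoint support problem has two sources. For noise with a positive fractional moment, any need for the number of statistics to grow with the range comes from the choice of basis. The moment threshold and the Student rate $k^{-(1+\alpha)}$ come from the exponential form itself. Centering can avoid these limits because it makes the statistics depend on the covariates.

Our results concern approximation only. We do not show that boosting can learn the coefficients of the new statistics efficiently from data. We also leave open the sharp error for $k<p$, the criterion for one-sided noise, and the exact rate at $2s=1+\alpha$.

## Appendix A. Proofs

### A.1 Proof of Claim 3

Let $\pi_n=\mathbb P(N=n)$. Since $\mathbb P(Y\in dy,N=n)\le\nu\,dy$ and $\int e^{-\ell(x,y)}dy=1$,
$$\mathbb E\big[\pi_Ne^{-\ell(X,Y')}\big]=\sum_n\iint e^{-\ell(x,y)}\,\mathbb P(X\in dx,N=n)\,\mathbb P(Y\in dy,N=n)\le\nu .$$
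The same holds for $(X',Y)$. The arithmetic–geometric mean inequality and $\Gamma\le\eta$ give
$$\mathbb E\Big[\pi_N\exp\Big(-\tfrac12\{\ell_+(X,Y)+\ell_+(X',Y')+\eta\}\Big)\Big]\le\nu .$$
Take logarithms and apply Jensen's inequality. ∎

### A.2 A Block Inequality

Partition $[0,L]^p$ into cubes $I$ of side $t\ge1$. Let $A_I$ be the average of $\ell_+$ over $I\times I$, and let $\bar A_t$ be the average of the $A_I$.

**Claim 6.** *In the location model, let $G$ be an event of probability at least $1/2$ on which $X$ and $Y$ lie in the same cube. Then*
$$\mathbb E[\ell_+(X,Y)\mid G]\ \ge\ p\log t-\frac r2\log(1+\bar A_t)-C \tag{1}$$
*in each of two cases:*

- *(a) for any model with $k$ statistics, with $r=k$ and $C=C(k)$;*
- *(b) for any spline model with $Kt\le L$, with $p=r=1$ and $C=C(d)$.*

**Proof.** Assume $\bar A_t<\infty$. All expectations and entropies in this proof are conditional on $G$, and $I$ also denotes the random cube containing $X$ and $Y$. Both $X$ and $Y$ have conditional densities at most $2L^{-p}$. So the expectation of a nonnegative function of either one is at most twice its average over $[0,L]^p$.

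We have $H(I)\le p\log(L/t)$. By Claim 3, it suffices to find a label $N$ that determines $I$, forces $\Gamma\le C$ between pairs with equal labels, and satisfies
$$H(N\mid I)\le\frac r2\log(1+\bar A_t)+C. \tag{2}$$
For an integer variable $Z$ and numbers $c_I\ge1$, comparison with the distribution proportional to $e^{-|n|/c_I}$ gives
$$H(Z\mid I)\le\mathbb E\log(3c_I)+\mathbb E\big(|Z|/c_I\big). \tag{3}$$
Put $a_I=2\sqrt{1+A_I}$. Jensen's inequality gives
$$\mathbb E\log a_I\le\tfrac12\log(1+\bar A_t)+\log4. \tag{4}$$

*Normalization on one cube.* The negative part of $\ell$ is at most $e^{-\ell}$, so $|\ell|$ has average at most $A_I+1$ on $I\times I$. Hence $|\Gamma|$ has average at most $a_I^2$ on $I^4$. Fix $x_0,y_0\in I$ such that $F(x,y)=\Gamma(x,y;x_0,y_0)$ has average absolute value at most $a_I^2$.

Consider the integrable functions on $I$ of the form $\theta^\top(z(\cdot)-z(y_0))$, normed by average absolute value. This space has some dimension $m\le k$ and contains $F(x,\cdot)$ for almost every $x$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Multiplying that basis by $a_I$, we obtain
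$$F(x,y)=\sum_{j=1}^mb_j(x)\zeta_j(y),\qquad \operatorname{avg}_I|b_j|\le a_I,\qquad \operatorname{avg}_I|\zeta_j|\le a_I .$$
For $x,x',y,y'$ outside a null subset of $I$, it follows that
$$\Gamma(x,y;x',y')=(b(x)-b(x'))^\top(\zeta(y)-\zeta(y')). \tag{5}$$

*Case (a).* Let $N$ consist of $I$ and the integers $\lfloor b_j(X)+\zeta_j(Y)\rfloor$, padded with zeros to length $k$. By (5) and the inequality $vw\le(v+w)^2/4$, equal labels force $\Gamma\le k/4$. Apply (3) to each integer with $c_I=a_I$. Together with (4), this gives (2).

*Case (b).* Let $K_I$ count the knots inside $I$. Then $m\le(d+1)(K_I+1)$ and $\mathbb EK_I\le2$.

Between knots, regard each $\zeta_j$ as a polynomial in $u=\Lambda(y)$, and write a dot for $d/du$. Cut at the zeros of those $\dot\zeta_j$ that do not vanish identically. On each resulting interval, choose signs that make every term of $\sigma=\sum_j\pm\zeta_j$ nondecreasing. Either $\dot\sigma>0$ throughout, and we set $\tau_j=\dot\zeta_j/\dot\sigma$, or all $\zeta_j$ are constant, and we set $\tau_j=0$.

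Each $\tau_j$ is rational and bounded by one in absolute value. Its derivative either vanishes identically or has at most $2d$ zeros. Cut at those zeros too. On each piece, choose signs that make every term of $\theta=\sum_j\pm\tau_j$ nondecreasing. There are at most $(K_I+1)(1+md)(1+2md)$ pieces, and the cut points have probability zero.

Let $i(x)$ be the least integer $i\ge0$ with $\|b(x)\|_\infty\le2^ia_I$, and define
$$v(x,u)=b(x)^\top\tau(u)+2^{i(x)}a_I\,\theta(u).$$
The label $N$ consists of $I$, the piece containing $Y$, the integer $i(X)$, and $Z=\lfloor\sigma+v\rfloor$ evaluated at $(X,\Lambda(Y))$.

Take two pairs with the same label, and abbreviate $b=b(x)$ and $b'=b(x')$. By Cauchy's mean value theorem, $\zeta(u)-\zeta(u')=(\sigma(u)-\sigma(u'))\bar\tau$, where each $\bar\tau_j$ lies between $\tau_j(u)$ and $\tau_j(u')$. Also,
$$(b-b')^\top\bar\tau=b^\top\tau(u)-b'^\top\tau(u')+\big\{b^\top(\bar\tau-\tau(u))+b'^\top(\tau(u')-\bar\tau)\big\}.$$
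The term in braces has absolute value at most $2^ia_I|\theta(u)-\theta(u')|$. Since $\sigma$ and $\theta$ are both nondecreasing, (5) gives
$$\Gamma\le(\sigma(u)-\sigma(u'))\,(v(x,u)-v(x',u'))\le\tfrac14 .$$

It remains to bound the entropy. The average of $2^{i(x)}$ over $I$ is at most $1+2m$, and
$$|Z|\le1+\|\zeta(Y)\|_1+2m\,2^{i(X)}a_I.$$
Apply (3) to $i(X)$ with $c_I=m+1$, and to $Z$ with $c_I=(m+1)^2a_I$. Adding the logarithm of the number of pieces yields
$$H(N\mid I)\le\mathbb E\log a_I+C(d)\,\mathbb E\log(K_I+2).$$
Now (4) and $\mathbb EK_I\le2$ give (2). ∎

### A.3 Proof of the Lower Bounds in Propositions 1 and 4

Set $(r,L_0)=(k,L)$ for Proposition 1 and $(r,L_0)=(1,L/K)$ for Proposition 4. Put $q=2p/r$.

Fix a model and a coefficient function, and let $\mathcal L=\mathbb E\,\ell_+(X,Y)$. Since $\mathbb Ee^{-\ell(X,Y)}\le\|f\|_\infty$, the error is at least $\mathcal L-\|f\|_\infty-h(f)$. We may assume $\mathcal L<\infty$, and it suffices to prove
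$$M_q(L_0)\le Ce^{2\mathcal L/r}. \tag{6}$$

By the layer-cake formula, $W$ can be written as $RV$, where $V$ is uniform on the unit ball and $R>0$ is independent of $V$. Assumption A gives $\mathbb E\log(1+R)<\infty$. For a constant $T_0\ge2\sqrt p$ chosen below, define
$$T=T_0e^{\mathcal L/p},\qquad \mathcal L_0=\mathbb E[\ell_+(X,Y);\ R\le T].$$
If $L_0\le T$, then (6) is immediate. Assume $L_0>T$.

Fix $\rho>T$. Put $\rho_0=\min(\rho,L_0)$ and $t=L/\lceil\sqrt p\,L/\rho_0\rceil$, so that
$$1\le\frac{\rho_0}{2\sqrt p}\le t\le\frac{\rho_0}{\sqrt p}.$$
Let $G$ be the event that $R\le T$ and that $X,Y$ lie in the same cube of side $t$. Given $(R,V)$, the probability that $Y$ leaves the cube of $X$ is at most $\min(1,pR/t)$. By concavity of the logarithm,
$$\mathbb P(G^c)\le C\,\mathbb E\min(1,R/T)\le C\,\frac{\mathbb E\log(1+R)}{\log T_0+\mathcal L/p}.$$
Choose $T_0$, depending only on $f$, so that this is at most $1/2$. The display also gives $\mathcal L\,\mathbb P(G^c)\le C$. Therefore
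$$\mathbb E[\ell_+(X,Y)\mid G]\le\mathcal L_0/\mathbb P(G)\le\mathcal L_0+C.$$
In the spline case $Kt\le L$, so Claim 6 applies in both cases and yields
$$1+\bar A_t\ge c\,t^qe^{-2\mathcal L_0/r}.$$

Given $R=\rho$, the pair $(X,Y)$ is uniform on $\{x\in[0,L]^p,\ \|y-x\|\le\rho\}$. This set contains every $I\times I$. Hence
$$\begin{aligned}\mathbb E[\ell_+(X,Y)\mid R=\rho]&\ge c\,(t/\rho)^p\bar A_t\\&\ge c\,e^{-2\mathcal L_0/r}\rho_0^q(\rho_0/\rho)^p-C\\&\ge c\,e^{-2\mathcal L_0/r}\,\mathbb E\big[\|W\|^q;\ \|W\|\le L_0\mid R=\rho\big]-C .\end{aligned}$$
Integrate over $\rho>T$. The left side integrates to $\mathcal L-\mathcal L_0$. The event $R\le T$ contributes at most $T^q$ to $M_q(L_0)$. Thus
$$M_q(L_0)\le T^q+Ce^{2\mathcal L_0/r}(1+\mathcal L-\mathcal L_0)\le Ce^{2\mathcal L/r},$$
where we used $1+x\le Ce^{2x/r}$ for $x\ge0$. This is (6). ∎

### A.4 Proof of the Upper Bounds in Propositions 1 and 4

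Let $\bar y$ be the nearest point to $y$ in $[0,L]^p$, and put
$$\kappa_0(y)=\prod_{i=1}^p(1+|y_i-\bar y_i|)^{-2}.$$
Then $-\mathbb E\log\kappa_0(Y)\le2p\,\mathbb E\log(1+\|W\|)\le C$.

*Arbitrary statistics.* By Stong (1998), for $k\ge p$ there is an injection $\phi:\mathbb Z^p\to\mathbb Z^k$ with
$$\|\phi(n)-\phi(n')\|\le C\|n-n'\|^{p/k}.$$
For $k=p$ this is the identity, and for $p=1$ a lattice Peano or Hilbert curve suffices. Let $\Phi(y)=\phi(\lfloor y\rfloor)$ and $\sigma^2=1+\overline M_q(L)$. Take
$$g(y\mid x)\propto\kappa_0(y)\exp\big(-\|\Phi(\bar y)-\Phi(x)\|^2/\sigma^2\big).$$
Expanding the square shows that this is a model with statistic $\Phi(\bar y)$ and coefficient $2\Phi(x)/\sigma^2$.

Each level set of $\lfloor\bar y\rfloor$ has $\kappa_0$-mass at most $3^p$. By injectivity, the normalizing constant is at most
$$3^p\sum_{n\in\mathbb Z^k}e^{-\|n\|^2/\sigma^2}\le3^p(3\sigma)^k .$$
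Moreover,
$$\mathbb E\|\Phi(\bar Y)-\Phi(X)\|^2\le C\,\mathbb E\big(1+\min(\|W\|,L)\big)^q\le C\sigma^2.$$
The error is therefore at most $k\log\sigma+C$.

*Splines.* Place the knots at $0,\delta,\dots,L$, where $\delta=L/(K-1)$. Then $1\le\delta\le2L/K$. Put $\sigma^2=1+\overline M_2(\delta)$. For $x,y\in[0,L]$ whose cell indices differ by $j$, define
$$Q_x(y)=\begin{cases}(y-x)^2/\sigma^2,&j\le1,\\ \delta^2/\sigma^2+2\log j,&j\ge2.\end{cases}$$
The densities $g(y\mid x)\propto\kappa_0(y)e^{-Q_x(\bar y)}$ belong to a spline model of degree two. Their normalizing constants are at most $\sqrt\pi\,\sigma+2\delta e^{-\delta^2/\sigma^2}+2\le C\sigma$. Also,
$$Q_X(\bar Y)\le4\min(|W|,\delta)^2/\sigma^2+2\log(1+|W|).$$
The error is at most $\log\sigma+C$, and $\sigma^2\le4(1+\overline M_2(L/K))$. ∎

### A.5 Proof of Corollary 2

Statement 1 implies statement 3 by Proposition 1 and monotone convergence.

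Statement 2 implies statement 1 by von Neumann's measurable selection theorem, applied to the Borel set of pairs $(x,\beta)$ with $D(f(\cdot-x)\|g_\beta)\le C$.

To see that statement 3 implies statement 2, take $g(y\mid x)\propto\exp(-\|\Phi(y)-\Phi(x)\|^2)$ on all of $\mathbb R^p$. Its normalizing constant is at most $3^k$. Thus for every $x$,
$$D\big(f(\cdot-x)\,\|\,g(\cdot\mid x)\big)\le-h(f)+C\big(1+\mathbb E\|W\|^{2p/k}\big). \tag{7}$$
This bound holds for any density $f$ with finite entropy, and the model does not depend on $f$. ∎

### A.6 Proof of the Lower Bounds in Proposition 5

Put $\gamma=1+\alpha$ and $\chi(v)=\min(v^2,1)$. For positive densities $f,g$ and $\epsilon=\log(g/f)$,
$$D(f\|g)=\int f\,(e^\epsilon-1-\epsilon)\ge e^{-1}\int f\chi(\epsilon). \tag{8}$$

**Claim 7.** *Let $A$ be an $N\times N$ matrix of rank at most $N/4$. Let $S$ be diagonal, with diagonal entries at least $\delta\in(0,1]$. Then $\sum_{i,j}\chi(A_{ij}-S_{ij})\ge\delta^2N/4$.*

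**Proof.** This is clear if at least $N/4$ entries of $A-S$ exceed one in absolute value. Otherwise, replace those entries of $A$ by the entries of $S$. The new matrix has rank at most $N/2$. By the Eckart–Young theorem, its squared Frobenius distance from $S$ is at least $\delta^2N/2$. That squared distance is at most the sum in the claim. ∎

*Part 1.* Let $N=4(k+2)$. Fix a smooth function $b$ supported in $[0,1]$ and equal to one on $[1/4,3/4]$. For $0\le i<N$, put
$$f_i(y)=t_\alpha(y)\,e^{\delta b(Ny-i)}/Z_i,\qquad\delta=cN^{1/2-s},$$
where $Z_i$ normalizes the density. For small $c$, we have $\delta\le1$ and $f_i\in\mathcal H$.

Let $g_i$ be any members of one model, and let $\epsilon_i=\log(g_i/f_i)$. For $\eta\in[1/4,3/4]$, set $y_j=(j+\eta)/N$. The matrix
$$A_{ij}=\log\{Z_i\,g_i(y_j)/t_\alpha(y_j)\}=\delta\mathbf 1_{i=j}+\epsilon_i(y_j)$$
has rank at most $k+2$. Apply Claim 7 and integrate over $\eta$ to get $\sum_i\int_0^1\chi(\epsilon_i)\ge\delta^2/8$. Since $f_i\ge c$ on $[0,1]$, inequality (8) gives $\max_iD(f_i\|g_i)\ge cN^{-2s}$.

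*Part 2.* The infinite value for $k\le2/\alpha$ follows from Corollary 2. For the rate, let $N=4(k+1)$ and $f_i=t_\alpha(\cdot-i\Delta)$ for $0\le i<N$, where $\Delta\ge4$ is a constant chosen below. Define $g_i$ and $\epsilon_i$ as before. For $\eta\in[0,1]$, set $y_j=j\Delta+\eta$ and
$$A_{ij}=\log\frac{g_i(y_j)}{g_i(y_j+1)},\qquad A^0_{ij}=\log\frac{f_i(y_j)}{f_i(y_j+1)} .$$
The rank of $A$ is at most $k+1$. Directly from the form of $t_\alpha$,
$$A^0_{ii}\ge\frac\gamma2\log2>\frac13,\qquad |A^0_{ij}|\le\frac{2\gamma}{\Delta|i-j|}\quad(i\ne j).$$
Apply Claim 7 with $S$ equal to the diagonal part of $A^0$. Since $\chi(v_1+v_2+v_3)\le3\sum_l\chi(v_l)$,
$$\frac N{36}\le3\sum_{i,j}\big\{\chi(\epsilon_i(y_j))+\chi(\epsilon_i(y_j+1))\big\}+\frac{CN}{\Delta^2}.$$
Choose $\Delta$ large and integrate over $\eta$. This gives $\sum_i\int_0^{N\Delta}\chi(\epsilon_i)\ge cN$. On this interval $f_i\ge cN^{-\gamma}$, so (8) gives $\max_iD(f_i\|g_i)\ge cN^{-\gamma}$.

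*Part 3.* The class $\mathcal T\mathcal H$ contains both preceding classes. ∎

### A.7 Proof of the Upper Bounds in Proposition 5

Uniformly over $\mathcal H$, we have $\|u\|_\infty\le C$ and $f\asymp t_\alpha$. Bounded values of $k$ are therefore covered by the carrier $t_\alpha$ in part 1, and by (7) in parts 2 and 3. It suffices to construct, for each $n\ge4$, a model with $O(n)$ statistics that attains the stated rate in $n$.

If $g\propto fe^{\epsilon-\omega}$ with $\epsilon$ bounded and $\omega\ge0$, then $\log x\le x-1$ gives
$$D(f\|g)\le\int f\omega+\int f\,(e^\epsilon-1-\epsilon). \tag{9}$$

Write $f_\mu=f(\cdot-\mu)$, $u_\mu=u(\cdot-\mu)$ and $w=y-\mu$. Up to an additive constant,
$$\log f_\mu(y)=u_\mu(y)-\frac\gamma2\log(1+w^2).$$
We approximate the two terms separately. None of the function spaces or constants below depend on $u$ or $\mu$.

*Step 1: the shape $u$.* Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$ on the grid $2^{-j}\mathbb Z$. Taylor's formula on each cell gives
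$$\|u_\mu-\Pi_ju_\mu\|_2\le C2^{-js},\qquad\|u_\mu-\Pi_ju_\mu\|_\infty\le C2^{-j(s-1/2)} .$$
Put $J_0=\lceil\log_2n\rceil$. Taking $g\propto t_\alpha\exp(\Pi_{J_0}u)$ in (9) proves part 1.

For general $\mu$, let $v_0=\Pi_0u_\mu$ and $v_j=(\Pi_j-\Pi_{j-1})u_\mu$ for $j\ge1$. These functions obey the same two norm bounds and are supported in $[\mu-1,\mu+2]$. For an integer $P_j\ge4$, the periodization
$$\tilde v_j=\sum_{m\in\mathbb Z}v_j(\cdot+mP_j)$$
lies in a fixed space of dimension $s2^jP_j$. The copies have disjoint supports, and the $m$-th one is at distance at least $|m|P_j/2$ from $\mu$. Hence $\epsilon_1=\sum_{j\le J_0}\tilde v_j-u_\mu$ satisfies
$$\|\epsilon_1\|_\infty\le C,\qquad\Big(\int f_\mu\epsilon_1^2\Big)^{1/2}\le Cn^{-s}+C\sum_{j=0}^{J_0}2^{-js}P_j^{-\gamma/2}.$$
Choose $\vartheta$ strictly between $1$ and $2s/\gamma$, and set
$$P_j=\begin{cases}4\lceil n2^{-j\vartheta}\rceil,&2s>\gamma,\\ 4\lceil2^{(J_0-j)\vartheta}\rceil,&2s<\gamma.\end{cases}$$
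In both cases, summing geometric series gives $\sum_j2^jP_j\le Cn$ and
$$\int f_\mu\epsilon_1^2\le Cn^{-\min(2s,\gamma)}. \tag{10}$$
For part 2, omit this step and take $\epsilon_1=0$.

*Step 2: frequency bands of the Student term.* Fix a smooth function $\eta\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\eta(2^j\xi)=1$ for $\xi>0$. Then
$$\log(1+w^2)=2\int_0^\infty(1-\cos\xi w)\,e^{-\xi}\,\frac{d\xi}\xi=\sum_{j\in\mathbb Z}\{\varphi_j(0)-\varphi_j(w)\},$$
where
$$\varphi_j(w)=2\int_0^\infty\cos(\xi w)\,\eta(2^j\xi)\,e^{-\xi}\,\frac{d\xi}\xi.$$
Fix an integer $M>2\gamma$. Rescaling $\xi$ and integrating by parts $M$ times gives
$$|\varphi_j(w)|\le Cc_j(1+2^{-j}|w|)^{-M},\qquad c_j=\min(1,2^{jM}).$$

Put $a=\min(\alpha/2,1)$ and $J=\lceil(\gamma/a)\log_2n\rceil$. Let $r_-$ and $r_+$ be the parts of the series with $j<-J$ and $j>J$. Using $1-\cos x\le2|x|^a$ for $r_+$, we get
$$|r_-(w)|\le Cn^{-\gamma},\qquad0\le r_+(w)\le Cn^{-\gamma}|w|^a. \tag{11}$$

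*Step 3: random periods.* For $|j|\le J$, let $N_j=n2^{-a|j|/(2\gamma)}$, so that $N_j\ge\sqrt n/2$. Draw independent $n_j$, uniform on $[N_j,2N_j]$, and set
$$\tilde\varphi_j(w)=\sum_{m\in\mathbb Z}\varphi_j(w+m2^jn_j),\qquad \delta_j=\tilde\varphi_j-\varphi_j .$$
By Poisson summation, $\tilde\varphi_j$ is a trigonometric polynomial of period $2^jn_j$ and degree at most $n_j/\pi$. All translates of all the $\tilde\varphi_j$ therefore lie in one space of dimension $O(\sum_jN_j)=O(n)$.

The periods are random so that the unwanted copies from different bands rarely coincide. For any real $v$, a change of variables gives
$$\mathbb E\sum_{m\ne0}(1+|v+mn_j|)^{-M}=\int(1+|x|)^{-M}\sum_{m\neq0:\ (x-v)/m\in[N_j,2N_j]}\frac1{N_j|m|}\,dx\le\frac C{N_j}.$$
The last step holds because the admissible $m$ have one sign and lie within a factor of two of each other. Consequently, for every $w$,
$$|\delta_j(w)|\le C,\qquad\mathbb E|\delta_j(w)|\le Cc_j/N_j.$$
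When $|w|\le2^jN_j/2$, we also have $|\delta_j(w)|\le CN_j^{-M}$. The remaining values of $w$ have $t_\alpha$-mass at most $C(2^jN_j)^{-\alpha}$. Thus
$$\sum_{|j|\le J}\int t_\alpha\,\mathbb E|\delta_j|\le CJn^{-M/2}+Cn^{-\gamma}\sum_{j\in\mathbb Z}c_j2^{-j\alpha+a|j|/2}\le Cn^{-\gamma}.$$

For every $w$, we have $\sum_j\mathbb E|\delta_j(w)|\le CJ/\sqrt n\le C$. Independence and boundedness then give
$$\mathbb E\,e^{\gamma\sum_j|\delta_j(w)|}-1\le\prod_j\big(1+C\,\mathbb E|\delta_j(w)|\big)-1\le C\sum_j\mathbb E|\delta_j(w)| .$$
Put $\epsilon_2=\frac\gamma2\big(r_-+\sum_{|j|\le J}\delta_j\big)$. By (11) and the last two displays, some choice of periods satisfies
$$\int t_\alpha(w)\big(e^{2|\epsilon_2(w)|}-1\big)\,dw\le Cn^{-\gamma}. \tag{12}$$
Fix that choice. It does not depend on $\mu$ or $u$.

*Step 4: the lowest frequencies.* Since $0<a<2$, Assouad's (1983) theorem provides a map $\Psi:\mathbb R\to\mathbb R^{m_0}$, with $m_0$ depending only on $a$, such that
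$$\|\Psi(y)-\Psi(y')\|^2\asymp|y-y'|^a.$$
Let $Q_\mu(y)=C_1n^{-\gamma}\|\Psi(y)-\Psi(\mu)\|^2$. By (11), for a large enough constant $C_1$,
$$\omega(y):=\frac\gamma2\{Q_\mu(y)-r_+(w)\}\in\big[0,\ Cn^{-\gamma}|w|^a\big].$$
As $a<\alpha$, this gives $\int f_\mu\omega\le Cn^{-\gamma}$.

*Step 5: the model.* Take
$$g(y)\propto\exp\Big(\sum_{j=0}^{J_0}\tilde v_j(y)+\frac\gamma2\sum_{|j|\le J}\tilde\varphi_j(y-\mu)-\frac\gamma2Q_\mu(y)\Big).$$
The statistics are the coordinates of $\Psi$ and bases of the periodic spaces from Steps 1 and 3, which is $O(n)$ functions in total. The carrier is proportional to $\exp(-\frac\gamma2C_1n^{-\gamma}\|\Psi(y)\|^2)$, which is integrable.

By construction, $g\propto f_\mu e^{\epsilon_1+\epsilon_2-\omega}$. Convexity of $e^x-1-x$ and boundedness of $\epsilon_1$ give
$$e^{\epsilon_1+\epsilon_2}-1-\epsilon_1-\epsilon_2\le C\epsilon_1^2+e^{2|\epsilon_2|}-1.$$
Substitute (10), (12) and the bound on $\int f_\mu\omega$ into (9). The result is $D(f_\mu\|g)\le Cn^{-\gamma}$ in part 2, and $D(f_\mu\|g)\le Cn^{-\min(2s,\gamma)}$ in part 3. ∎
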